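\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{Talagrand's Convolution Bound Summed over Time\\ on the Boolean Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Building on work of Chen and of Xiang and Zhang, Lu, Guo and Fang recently
proved Talagrand's convolution conjecture. It bounds the tail of
\(P_\tau f\), for \(f\ge0\) on the Boolean cube, at a single time
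\(\tau>0\). We show that the tails of all the iterates of \(P_\tau\), added
together, obey the same dimension-free bound:
\[
  \mu\Big\{\sup_{k\ge1}P_\tau^kf>\eta\|f\|_1\Big\}
  \le\sum_{k=1}^\infty\mu\{P_\tau^kf>\eta\|f\|_1\}
  \le\frac{C_\tau}{\eta\sqrt{\log\eta}},
  \qquad\eta>e^3.
\]
For fixed \(\tau\), the best asymptotic constant as \(\eta\to\infty\) is the
same for the whole series as for its first term. More generally, for any
measure \(m\) on \([\tau,\infty)\), we determine the worst-case
\(m\)-integral of the tail up to a factor depending only on \(\tau\). It is
\(1/(\eta\sqrt{\log\eta})\) times the largest mass that \(m\) gives to an
interval of length \((\log\eta)^{-1/2}\). This length is also the critical
mesh for the maximal inequality over a grid of times. For the supremum over
all real \(t\ge\tau\), no dimension-free gain over \(1/\eta\) is possible.
\end{abstract}

\tableofcontents

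\section{Introduction}

Talagrand's convolution problem \cite{Talagrand1989,Talagrand2016} concerns
the extent to which noise on the Boolean cube improves Markov's inequality.
Write \(\mu\) for the uniform probability on \(\cube\) and \(\|\cdot\|_p\)
for the norm of \(L^p(\mu)\). Convolution by a biased coin defines the heat
semigroup
\[
  P_tf(x)=\int p_t(x,y)f(y)\,d\mu(y),\qquad
  p_t(x,y)=\prod_{i=1}^n(1+e^{-t}x_iy_i).
\]
Talagrand predicted that for each \(\tau>0\), all dimensions \(n\) and all
\(f\ge0\),
\begin{equation}\label{eq:talagrand}
  \mu\{P_\tau f>\eta\|f\|_1\}\le\frac{C_\tau}{\eta\sqrt{\log\eta}},
  \qquad\eta>1.
\end{equation}
He also showed, using product functions, that no faster decay can hold.

For the Ornstein--Uhlenbeck semigroup, the question was raised in
\cite{BBBOW} and answered by Eldan and Lee \cite{EldanLee} and Lehec
\cite{Lehec}. On the cube, Chen \cite{Chen} obtained \eqref{eq:talagrand}
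with an extra factor \((\log\log\eta)^{3/2}\) by perturbing the reverse heat
process. Xiang and Zhang \cite{XZ} localized Chen's discrepancy estimate and
reduced the factor to \(\log\log\eta\). Lu, Guo and Fang \cite{LGF} removed
it, thereby proving the conjecture, and Marsh \cite{Marsh} extended their
theorem to tensor powers of finite irreducible Markov semigroups.
Shaposhnikov \cite{Shaposhnikov} found a short martingale proof of
\eqref{eq:talagrand} with
\[
  C_\tau=\sqrt\kappa,\qquad \kappa=\frac{1+e^{-\tau}}{1-e^{-\tau}}.
\]

These theorems treat one time. There is also an estimate for the average over
time. Chen's time-smoothed profile bound \cite[Lemma~4]{Chen}, which was
inspired by \cite[Theorem~1]{Talagrand1989}, gives
\begin{equation}\label{eq:chen}
  \int_0^\infty\mu\{P_tf>\eta\|f\|_1\}\,dt\le\frac{C}{\eta L},
  \qquad L=\log\eta>2.
\end{equation}
Neither \eqref{eq:talagrand} nor \eqref{eq:chen} controls a sum over
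prescribed times, because the tail can have arbitrarily narrow peaks as a
function of \(t\) (see Section~\ref{sec:discussion}). We prove that for
\(f\ge0\) and \(\eta>e^3\),
\begin{equation}\label{eq:intro}
  \sum_{t\in\cT}\mu\{P_tf>\eta\|f\|_1\}\le\frac{C\sqrt\kappa}{\eta\sqrt L}
\end{equation}
whenever the points of \(\cT\subset[\tau,\infty)\) are at least \(L^{-1/2}\)
apart. The constant \(C\) is universal, and \(\cT\) may be infinite.

The closest earlier argument is Shaposhnikov's, which has two ingredients.
Let \(\|f\|_1=1\) and \(A_t=\{P_tf>\eta\}\). A summation by parts bounds
\(\eta L\,\mu(A_t)\) by the covariance of \(\1_{A_t}\) with a martingale. The
martingale has variance \(O(\kappa L)\), and Cauchy--Schwarz finishes the
proof. Following the principle used in \cite{XZ}, we localize before applying
Cauchy--Schwarz. Our localization is to the starting point \(y\) of the heat
process, and it gives
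\[
  \mu(A_t)\le\frac{4\sqrt\kappa}{\eta\sqrt L}
  \int\sqrt{\pi_t(y)(1-\pi_t(y))}\,f(y)\,d\mu(y),
  \qquad \pi_t=P_t\1_{A_t}.
\]
The new part of the proof shows that the mass at a typical \(y\) contributes
during essentially one time window, of length about \(L^{-1/2}\).
Hypercontractivity makes it very unlikely that the process lies outside
\(A_s\) at time \(s\) and inside \(A_t\) at a later time \(t\). Reverse
hypercontractivity, applied with \(y\) fixed, bounds the same probability
from below unless \(\pi_s(y)\) is close to \(1\) or \(\pi_t(y)\) is close to
\(0\). The two bounds force a sharp threshold on each time interval of unit
length. A second comparison of the same kind splits \(f\) into pieces that
account for different unit intervals.

\subsection{Preliminaries}

Throughout, \(C\) and \(c\) are positive universal constants whose values may
vary, and \(L=\log\eta\). A set of times is \emph{\(\delta\)-separated} if any
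two of its points are at distance at least \(\delta\). When \(f\ge0\) and
\(\|f\|_1=1\), we call \(f\) a \emph{density} and write
\[
  u_t=P_tf,\qquad d\nu=f\,d\mu,\qquad A_t=\{u_t>\eta\},\qquad
  \pi_t=P_t\1_{A_t}.
\]
Markov's inequality gives \(\mu(A_t)\le1/\eta\).

\subsubsection*{The heat process}

Let \(\sigma_ix\) be the point \(x\) with its \(i\)-th sign reversed. Under
\(\Pp_y\), the process \((X_t)_{t\ge0}\) starts at \(y\), and its coordinates
flip independently at rate \(1/2\). Thus \(X_t\) has density
\(p_t(y,\cdot)\), its coordinates are independent with means \(e^{-t}y_i\),
and \(\pi_t(y)=\Pp_y(X_t\in A_t)\). The operator \(P_t\) is self-adjoint on
\(L^2(\mu)\) and multiplies a product of \(k\) distinct coordinates by
\(e^{-kt}\).

\subsubsection*{Two-time estimates}

The next two lemmas rest on the forward and reverse hypercontractive
inequalities stated in Appendix~\ref{app:quoted}. By concavity of \(\tanh\)
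on \([0,\infty)\),
\begin{equation}\label{eq:tanh}
  \frac{2}{1+e^{-D}}-1=\tanh\frac D2\ge\frac25\min\{D,1\},\qquad D>0.
\end{equation}

\begin{lemma}[Upper bounds at equilibrium]\label{lem:upper}
Let \(D>0\) and \(p=1+e^{-D}\). For functions \(g,h\) on \(\cube\) and sets
\(A,B\subset\cube\),
\begin{align}
  \int g\,P_Dh\,d\mu&\le\|g\|_p\|h\|_p,\label{eq:hyper}\\
  \int_AP_D\1_B\,d\mu&\le\mu(A)\mu(B)+e^{-D}\sqrt{\mu(A)\mu(B)}.
  \label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
The left side of \eqref{eq:hyper} is at most
\(\|P_{D/2}g\|_2\|P_{D/2}h\|_2\), and Lemma~\ref{lem:bonami} applies to each
factor. For \eqref{eq:gap}, use that \(P_D\) has \(L^2\) norm \(e^{-D}\) on
functions of mean zero.
\end{proof}

\begin{lemma}[Lower bounds from a fixed start]\label{lem:lower}
Let \(y\in\cube\), \(0<s<t\), \(D=t-s\), and \(A,B\subset\cube\). Put
\(a=\Pp_y(X_s\in A)\) and \(b=\Pp_y(X_t\in B)\). Then
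\begin{align}
  \Pp_y(X_s\in A,\ X_t\in B)&\ge(ab)^{5/\min\{D,1\}},\label{eq:reverse}\\
  \Pp_y(X_s\in A,\ X_t\in B)&\ge ab-e^{-D}\sqrt{ab}.\label{eq:cov}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:reverse}, we factor \(P_D\) through a noise operator that
preserves the law of \(X_s\). Related uses of reverse hypercontractivity away
from stationarity appear in \cite{MOS,LvHV}.

Let \(\lambda=\bigotimes_i\lambda_i\) be the law of \(X_s\) under \(\Pp_y\).
It has full support since \(s>0\). Let \(\lambda_i'\) be the reflection of
\(\lambda_i\), so that \((\lambda_i+\lambda_i')/2\) is uniform on
\(\{-1,1\}\). We identify a probability measure with the Markov kernel that
samples from it. With \(\rho=e^{-D}\) and \(\gamma=2\rho/(1+\rho)\), set
\[
  T_i=\gamma I+(1-\gamma)\lambda_i,\qquad
  K_i=\frac{1+\rho}2I+\frac{1-\rho}2\lambda_i'.
\]
Then \(T_iK_i=\rho I+(1-\rho)(\lambda_i+\lambda_i')/2\). Hence \(P_D=TK\),
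where \(T=\bigotimes_iT_i\) and \(K=\bigotimes_iK_i\). The function
\(h=K\1_B\) takes values in \([0,1]\). Since \(T\) preserves \(\lambda\), we
have \(\int h\,d\lambda=\int P_D\1_B\,d\lambda=b\). Put
\(r=1-\sqrt\gamma\). By \eqref{eq:two-function} and \(h^r\ge h\),
\[
  \Pp_y(X_s\in A,\ X_t\in B)=\int\1_A\,Th\,d\lambda
  \ge\Big(a\int h^r\,d\lambda\Big)^{1/r}\ge(ab)^{1/r}.
\]
Finally, \(r\ge(1-\gamma)/2=\frac12\tanh(D/2)\ge\min\{D,1\}/5\).

For \eqref{eq:cov}, let
\(Y_v^{(i)}=(X_v^{(i)}-e^{-v}y_i)/\sqrt{1-e^{-2v}}\) for \(v\in\{s,t\}\).
Under \(\Pp_y\), the products \(Y_v^J=\prod_{i\in J}Y_v^{(i)}\),
\(J\subset\{1,\dots,n\}\), form an orthonormal basis for the functions of
\(X_v\). Independence of the coordinates gives
\[
  \E_y[Y_s^JY_t^{J'}]=\1_{\{J=J'\}}\,\varrho^{|J|},\qquad
  \varrho=e^{-D}\sqrt{\frac{1-e^{-2s}}{1-e^{-2t}}}\le e^{-D}.
\]
Expanding the two indicators and applying Cauchy--Schwarz, we see that their
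covariance has absolute value at most \(e^{-D}\sqrt{ab}\).
\end{proof}

\subsubsection*{A crude bound for sums over time}

\begin{lemma}[Summed Markov bound]\label{lem:crude}
Let \(f\) be a density, \(\eta\ge2\) and \(0<\delta\le1\). For every finite
\(\delta\)-separated set \(\cT\subset[0,\infty)\),
\[
  \sum_{t\in\cT}\mu(A_t)\le\frac{16}{\delta\eta}.
\]
\end{lemma}

\begin{proof}
The function \(\Phi(v)=v^2-(v-\eta)_+^2\) is convex on \([0,\infty)\) and
satisfies \(0\le\Phi(v)\le2\eta v\). Moreover,
\[
  \Phi(v)-\Phi(v_0)-\Phi'(v_0)(v-v_0)
  =2\int_{v_0}^v(z\wedge\eta-v_0\wedge\eta)\,dz
  \ge(v\wedge\eta-v_0\wedge\eta)^2.
\]
Take \(v=u_t(X_\delta)\) and \(v_0=u_{t+\delta}(x)\), and average under
\(\Pp_x\). With \(w=u_t\wedge\eta\), we get
\[
  P_\delta(\Phi(u_t))-\Phi(u_{t+\delta})\ge P_\delta(w^2)-(P_\delta w)^2.
\]
Let \(H(t)=\int\Phi(u_t)\,d\mu\). Since \(w=\eta\) on \(A_t\) and
\(\int w\,d\mu\le1\), integration yields
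\[
  H(t)-H(t+\delta)\ge(1-e^{-2\delta})\Var_\mu(w)
  \ge\frac\delta2(\eta-1)^2\mu(A_t)\ge\frac{\delta\eta^2}8\mu(A_t).
\]
By Jensen's inequality \(H\) is nonincreasing, and \(0\le H\le2\eta\). The
intervals \((t,t+\delta)\), \(t\in\cT\), are disjoint, so the left sides add
up to at most \(2\eta\).
\end{proof}

\subsection{The improved result and reduction to separated times}

In the following statements, \(\sup_{n,f}\) runs over all \(n\ge1\) and all
\(f\colon\cube\to[0,\infty)\).

\begin{theorem}[Talagrand's bound integrated over time]\label{thm:main}
There are universal constants \(c,C>0\) with the following property. Let
\(\tau>0\), \(\eta>e^3\) and \(L=\log\eta\). For a positive Borel measure
\(m\) on \([\tau,\infty)\), put
\[
  [m]_L=\sup_{s\ge\tau}\,m\big([s,s+L^{-1/2}]\big).
\]
Then
\[
  c\,\frac{[m]_L}{\eta\sqrt L}
  \le\sup_{n,f}\int\mu\{P_tf>\eta\|f\|_1\}\,dm(t)
  \le C\sqrt\kappa\,\frac{[m]_L}{\eta\sqrt L}.
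\]
\end{theorem}

A point mass at \(\tau\) gives \eqref{eq:talagrand}, with Shaposhnikov's
dependence on \(\tau\) up to a universal factor. Lebesgue measure gives the
part of \eqref{eq:chen} over \([\tau,\infty)\), with a constant depending on
\(\tau\). The counting measure of a \(\delta\)-separated set has
\([m]_L\le1+1/(\delta\sqrt L)\), which yields a maximal inequality.

\begin{corollary}[Maximal inequality]\label{cor:maximal}
Let \(\tau,\delta>0\), and let \(\cT\subset[\tau,\infty)\) be
\(\delta\)-separated. For all \(n\ge1\), \(f\ge0\) and \(\eta>e^3\),
\[
  \mu\Big\{\sup_{t\in\cT}P_tf>\eta\|f\|_1\Big\}
  \le\sum_{t\in\cT}\mu\{P_tf>\eta\|f\|_1\}
  \le\frac{C\sqrt\kappa}{\eta}\Big(\frac1{\sqrt L}+\frac1{\delta L}\Big).
\]
This applies with \(\delta=\tau\) to the iterates \(P_\tau^k=P_{k\tau}\),
\(k\ge1\).
\end{corollary}

For the iterates, even the leading constant is unchanged. Define
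\begin{align*}
  \Psi_\tau(\eta)
  &=\eta\sqrt{\log\eta}\ \sup_{n,f}\mu\{P_\tau f>\eta\|f\|_1\},\\
  \Psi_\tau^{\Sigma}(\eta)
  &=\eta\sqrt{\log\eta}\ \sup_{n,f}\sum_{k\ge1}\mu\{P_\tau^kf>\eta\|f\|_1\}.
\end{align*}

\begin{theorem}[Equality of asymptotic constants]\label{thm:constant}
For every fixed \(\tau>0\),
\[
  \limsup_{\eta\to\infty}\Psi_\tau^{\Sigma}(\eta)
  =\limsup_{\eta\to\infty}\Psi_\tau(\eta).
\]
\end{theorem}

Separation of the times is needed for the supremum in
Corollary~\ref{cor:maximal}, as well as for the sum.

\begin{theorem}[Finer sets of times]\label{thm:fine}
Let \(\tau>0\) and \(\eta>e^3\).
\begin{enumerate}
\item[(i)] If \(L^{-3/4}\le\delta\le L^{-1/2}\), then
\[
  \sup_{n,f}\mu\Big\{\sup_{j=0,1,2,\dots}P_{\tau+j\delta}f>\eta\|f\|_1\Big\}
  \ge\frac{c}{\eta\,\delta L}.
\]
\item[(ii)] In continuous time,
\[
  \sup_{n,f}\mu\Big\{\sup_{t\ge\tau}P_tf>\eta\|f\|_1\Big\}\ge\frac1\eta.
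\]
\end{enumerate}
\end{theorem}

A grid of mesh below \(L^{-3/4}\) contains one with mesh in
\([L^{-3/4},2L^{-3/4}]\). Hence, for fixed \(\tau\), the maximal function over
the grid of mesh \(\delta=\delta(\eta)\) has worst-case tail
\(O(1/(\eta\sqrt L))\) as \(\eta\to\infty\) if and only if
\(\liminf\delta\sqrt L>0\).

The upper bound in Theorem~\ref{thm:main} comes down to the finite form of
\eqref{eq:intro}.

\begin{proposition}[Separated-time bound]\label{prop:separated}
Let \(\tau>0\), \(\eta>e^3\), and let \(f\) be a density. For every finite
\(L^{-1/2}\)-separated set \(\cT\subset[\tau,\infty)\),
\[
  \sum_{t\in\cT}\mu(A_t)\le\frac{C\sqrt\kappa}{\eta\sqrt L}.
\]
\end{proposition}

\begin{proof}[Deduction of the upper bound in Theorem~\ref{thm:main}]
We may take \(f\) to be a density. Split \([\tau,\infty)\) into the intervals
\(I_j=[\tau+jL^{-1/2},\tau+(j+1)L^{-1/2})\), \(j\ge0\). The Borel function
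\(t\mapsto\mu(A_t)\) takes finitely many values, so it attains its maximum
over \(I_j\) at some \(t_j\in I_j\). Then
\[
  \int\mu(A_t)\,dm(t)\le[m]_L\sum_{j\ge0}\mu(A_{t_j}).
\]
The times \(t_j\) with \(j\) even are \(L^{-1/2}\)-separated, and so are those
with \(j\) odd. Apply Proposition~\ref{prop:separated} to the finite subsets
of each family.
\end{proof}

\paragraph{Organization.}
Section~\ref{sec:martingale} adapts Shaposhnikov's argument to a fixed
starting point. Section~\ref{sec:localization} contains the two localization
lemmas, from which Section~\ref{sec:proof} derives
Proposition~\ref{prop:separated} and Theorem~\ref{thm:constant}. All lower
bounds are proved in Section~\ref{sec:lower}.
Section~\ref{sec:discussion} comments on the result and its limits, and the
appendix states the two hypercontractive inequalities on which we rely.

\section{The martingale estimate from a fixed starting point}
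\label{sec:martingale}

The summation by parts and the variance computation below are Shaposhnikov's
\cite[Lemmas~3.1 and~3.2, and Eq.~(2)]{Shaposhnikov}. We choose the
coefficients differently. Ours are built from the level set and stopped
according to their accumulated squares, so that the variance bound holds for
every starting point.

\begin{lemma}[Coefficients of bounded energy]\label{lem:drift}
Let \(L>1\) and \(0<\mu(A)\le e^{-L}\). There are functions
\(a_i=a_i(x_1,\dots,x_{i-1})\) such that
\[
  \sum_{i=1}^na_i^2\le L+1\quad\text{on }\cube,\qquad
  \int_A\sum_{i=1}^na_ix_i\,d\mu\ge\frac{L-1}2\,\mu(A).
\]
\end{lemma}

\begin{proof}
Let \(Q=\mu(\,\cdot\mid A)\) and
\(F_k=\E_\mu[\1_A/\mu(A)\mid x_1,\dots,x_k]\). Then
\[
  F_0=1,\qquad F_k=F_{k-1}(1+b_kx_k),\qquad
  b_k=\E_Q[x_k\mid x_1,\dots,x_{k-1}]\in[-1,1],
\]
where we set \(b_k=0\) if \(F_{k-1}=0\). Let \(k_*\) be the first \(k\) with
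\(\sum_{i\le k}b_i^2\ge L\), or \(n\) if there is none. This is a stopping
time. The functions \(a_i=b_i\1_{\{i\le k_*\}}\) depend only on
\(x_1,\dots,x_{i-1}\) and satisfy \(\sum_ia_i^2\le L+1\).

We bound the \(Q\)-mean of \(M=\sum_ia_ix_i\) in two ways. First, by the
definition of \(b_i\),
\[
  \E_QM=\E_Q\sum_ia_i^2\ge L\,Q(k_*<n).
\]
Second, \(M\ge\log F_{k_*}\) on \(A\), and \(F_{k_*}=1/\mu(A)\ge e^L\) on
\(A\cap\{k_*=n\}\). Optional stopping gives
\[
  \E_Q(\log F_{k_*})_-=\int F_{k_*}(\log F_{k_*})_-\,d\mu\le\frac1e,
\]
with \(0\log0=0\). Therefore \(\E_QM\ge L\,Q(k_*=n)-1\). Adding the two
bounds gives \(2\E_QM\ge L-1\).
\end{proof}

\begin{lemma}[Localized fixed-time bound]\label{lem:local}
Let \(f\) be a density, \(t\ge\tau>0\) and \(\eta>e^3\). Then
\[
  \mu(A_t)\le\frac{4\sqrt\kappa}{\eta\sqrt L}
  \int\sqrt{\pi_t(1-\pi_t)}\,d\nu.
\]
\end{lemma}

\begin{proof}
Suppose that \(A=A_t\) is nonempty, take the coefficients of
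Lemma~\ref{lem:drift}, and define
\[
  h(x)=\sum_i(a_ix_i)_+\big(\1_A(x)-\1_A(\sigma_ix)\big).
\]
Since \(a_i\) does not depend on \(x_i\), the substitution
\(x\mapsto\sigma_ix\) gives, for any function \(w\),
\begin{equation}\label{eq:parts}
  \int hw\,d\mu
  =\int_A\sum_i\big[(a_ix_i)_+w(x)-(a_ix_i)_-w(\sigma_ix)\big]\,d\mu(x).
\end{equation}
We have \(h\ge0\) on \(A\) and \(h\le0\) off \(A\), so \(h(u_t-\eta)\ge0\)
everywhere. Together with \eqref{eq:parts} for \(w=1\), this shows that
\begin{equation}\label{eq:comparison}
  \eta\,\frac{L-1}2\,\mu(A)\le\eta\int h\,d\mu\le\int hu_t\,d\mu
  =\int P_th\,d\nu.
\end{equation}

Now fix \(y\) and take \(w=p_t(y,\cdot)\) in \eqref{eq:parts}. We obtain
\(P_th(y)=\E_y[\1_A(X_t)S(X_t)]\), where
\[
  S=\sum_iS_i,\qquad
  S_i(x)=(a_ix_i)_+-(a_ix_i)_-\,\frac{1-e^{-t}x_iy_i}{1+e^{-t}x_iy_i}.
\]
Condition on the first \(i-1\) coordinates of \(X_t\). If \(a_i=0\), then
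\(S_i=0\). Otherwise, let \(q\in\{(1\pm e^{-t})/2\}\) be the probability that
\(X_t^{(i)}\) has the sign of \(a_i\). Then \(S_i(X_t)\) equals \(|a_i|\) with
probability \(q\) and \(-|a_i|q/(1-q)\) with probability \(1-q\). Its
conditional mean is zero, and its conditional variance is
\(a_i^2q/(1-q)\le\kappa a_i^2\). Consequently \(\E_yS(X_t)=0\) and
\(\E_yS(X_t)^2\le\kappa(L+1)\). By Cauchy--Schwarz,
\[
  P_th(y)=\E_y\big[(\1_A(X_t)-\pi_t(y))S(X_t)\big]
  \le\sqrt{\kappa(L+1)}\sqrt{\pi_t(y)(1-\pi_t(y))}.
\]
Insert this in \eqref{eq:comparison}, and note that
\(2\sqrt{L+1}/(L-1)\le4/\sqrt L\) for \(L\ge3\).
\end{proof}

\section{Localization in time}\label{sec:localization}

We first sum the right side of Lemma~\ref{lem:local} over an interval of unit
length. There may be of order \(\sqrt L\) terms, but for most starting points
they decay at a Gaussian rate away from the largest one.

\begin{lemma}[Sharp threshold in time]\label{lem:threshold}
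Let \(f\) be a density and \(\eta>e^3\). Suppose that the times
\(0<t_1<\dots<t_N\le t_1+1\) are \(\frac12L^{-1/2}\)-separated. Then
\[
  \int\sum_{j=1}^N\sqrt{\pi_{t_j}(1-\pi_{t_j})}\,d\nu\le C.
\]
\end{lemma}

\begin{proof}
Note that \(N\le2\sqrt L+1\le3\sqrt L\). For \(j<k\), put
\[
  Z_{jk}(y)=\Pp_y(X_{t_j}\notin A_{t_j},\ X_{t_k}\in A_{t_k}).
\]

\smallskip
\noindent\emph{Upward crossings are rare.}
Let \(D=t_k-t_j\le1\) and \(p=1+e^{-D}\). The function
\(g=u_{t_j}\1_{\{u_{t_j}\le\eta\}}\) satisfies \(\int g^p\,d\mu\le\eta^{p-1}\).
By the Markov property, \eqref{eq:hyper} and \eqref{eq:tanh},
\[
  \int Z_{jk}\,d\nu=\int g\,P_D\1_{A_{t_k}}\,d\mu
  \le\eta^{1-1/p}\eta^{-1/p}\le e^{-2LD/5}.
\]
Call \(y\) \emph{good} if \(Z_{jk}(y)\le e^{-L(t_k-t_j)/5}\) for all \(j<k\).
By Markov's inequality and a union bound, the remaining points have
\(\nu\)-measure at most \(N^2e^{-\sqrt L/10}\). Their contribution to the
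integral in the lemma is at most \(N^3e^{-\sqrt L/10}\le C\).

\smallskip
\noindent\emph{Gaussian decay at good points.}
Fix a good \(y\). Write \(v_j=\pi_{t_j}(y)(1-\pi_{t_j}(y))\), and let \(j_0\)
maximize \(v_j\). For \(j<k\) and \(D=t_k-t_j\), inequality
\eqref{eq:reverse} gives
\[
  (v_jv_k)^{5/D}\le\big((1-\pi_{t_j}(y))\,\pi_{t_k}(y)\big)^{5/D}
  \le Z_{jk}(y)\le e^{-LD/5}.
\]
Thus \(v_jv_k\le e^{-L(t_k-t_j)^2/25}\) for all \(j,k\), the case \(j=k\)
being trivial. It follows that
\[
  \sqrt{v_k}\le(v_{j_0}v_k)^{1/4}\le e^{-L(t_k-t_{j_0})^2/100}
  \le e^{-(k-j_0)^2/400}.
\]
The sum over \(k\) is bounded by a universal constant.
\end{proof}

Lemmas~\ref{lem:local} and~\ref{lem:threshold}, with homogeneity in \(f\),
give the following.

\begin{corollary}[Times in a unit interval]\label{cor:unit}
Let \(\tau>0\), \(f\ge0\) and \(\eta>e^3\). If \(\cT\subset[\tau,\infty)\) is
\(\frac12L^{-1/2}\)-separated and has diameter at most \(1\), then
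\[
  \sum_{t\in\cT}\mu\{P_tf>\eta\|f\|_1\}\le\frac{C\sqrt\kappa}{\eta\sqrt L}.
\]
\end{corollary}

To sum over arbitrarily many unit intervals, we assign one time \(\theta(y)\)
to each starting point \(y\). The next lemma shows that, up to a small total
error, the tail at time \(t\) is produced by the part of \(f\) whose assigned
time is near \(t\).

\begin{lemma}[Decoupling of distant times]\label{lem:decouple}
Let \(f\) be a density, \(\eta>e^3\) and \(0<\Delta\le1\). Let
\(\cT\subset(0,\infty)\) be finite, nonempty and \(L^{-1/2}\)-separated. There
is a map \(\theta\colon\cube\to\cT\) such that, with
\[
  f_t=f\,\1_{\{|\theta-t|<\Delta\}},\qquad \eta'=(1-1/L)\,\eta,
\]
one has
\[
  \sum_{t\in\cT}\mu(A_t)
  \le\sum_{t\in\cT}\mu\{P_tf_t>\eta'\}+CL^{5/2}\eta^{-1-\Delta^2/50}.
\]
\end{lemma}

\begin{proof}
All times in the proof belong to \(\cT\). By separation, for each \(t\),
\begin{equation}\label{eq:count}
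  \#\{s:|s-t|\le L\}\le3L^{3/2},\qquad
  \sum_{s:\,|s-t|>L}e^{-|s-t|}\le\frac{2e^{-L}}{1-e^{-1/\sqrt L}}
  \le\frac{4\sqrt L}\eta.
\end{equation}

\smallskip
\noindent\emph{Pruning the level sets.}
Put \(\alpha_t=\mu(A_t)\le1/\eta\) and \(\alpha=\sum_t\alpha_t\).
Lemma~\ref{lem:crude} gives \(\alpha\le16\sqrt L/\eta\). Define
\[
  G_t=\sum_{s\ge t+\Delta}P_{s-t}\1_{A_s}.
\]
If \(D=s-t\ge\Delta\), then \eqref{eq:hyper} and \eqref{eq:tanh} imply
\[
  \int_{A_t}P_D\1_{A_s}\,d\mu
  \le(\alpha_t\alpha_s)^{\frac12+\frac12\tanh(D/2)}
  \le\eta^{-2\Delta/5}\sqrt{\alpha_t\alpha_s}.
\]
We use this when \(D\le L\), and \eqref{eq:gap} when \(D>L\). By
\eqref{eq:count} and \(\sqrt{\alpha_t\alpha_s}\le(\alpha_t+\alpha_s)/2\),
\[
  \sum_t\int_{A_t}G_t\,d\mu
  \le\alpha\Big(3L^{3/2}\eta^{-2\Delta/5}+\alpha+\frac{4\sqrt L}\eta\Big)
  \le CL^2\eta^{-1-2\Delta/5}.
\]
Set \(\eps=\eta^{-\Delta/5}\) and \(B_t=A_t\cap\{G_t\le\eps\}\). Markov's
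inequality gives
\begin{equation}\label{eq:pruned}
  \sum_t\mu(A_t\setminus B_t)\le CL^2\eta^{-1-\Delta/5}.
\end{equation}

\smallskip
\noindent\emph{Choosing the time of a starting point.}
Fix \(y\), and put \(E_t=\{X_t\in B_t\}\) and \(\beta_t=\Pp_y(E_t)\). By the
Markov property and the definition of \(B_t\),
\begin{equation}\label{eq:disjoint}
  \sum_{s\ge t+\Delta}\Pp_y(E_t\cap E_s)
  \le\E_y[\1_{B_t}(X_t)G_t(X_t)]\le\eps\beta_t.
\end{equation}
Let \(\theta=\theta(y)\) maximize \(\beta_t\), and define
\[
  \cK=\{t:|t-\theta|\ge\Delta\},\qquad \Pi(y)=\sum_{t\in\cK}\beta_t.
\]
For \(t\in\cK\), apply \eqref{eq:reverse}, and then \eqref{eq:disjoint} at the
earlier of \(t\) and \(\theta\). This gives
\[
  \beta_t^{10/\Delta}\le(\beta_t\beta_\theta)^{5/\Delta}
  \le\Pp_y(E_t\cap E_\theta)\le\eps,
\]
so that \(\beta_t\le\eta^{-\Delta^2/50}\).

To bound the sum \(\Pi=\Pi(y)\), expand
\(\Pi^2=\sum_{s,t\in\cK}\beta_s\beta_t\). By \eqref{eq:count}, the pairs with
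\(|s-t|\le L\) contribute at most \(3L^{3/2}\eta^{-\Delta^2/50}\,\Pi\). For
the other pairs, \eqref{eq:cov} gives
\[
  \beta_s\beta_t\le\Pp_y(E_s\cap E_t)+e^{-|s-t|}\,\frac{\beta_s+\beta_t}2.
\]
Since \(L>\Delta\), inequalities \eqref{eq:disjoint} and \eqref{eq:count}
bound their contribution by \((2\eps+4\sqrt L/\eta)\Pi\). Hence
\begin{equation}\label{eq:Pi}
  \Pi(y)\le9L^{3/2}\eta^{-\Delta^2/50}\qquad\text{for every }y.
\end{equation}

\smallskip
\noindent\emph{Splitting the density.}
If \(x\in B_t\) and \(P_tf_t(x)\le\eta'\), then \(P_t(f-f_t)(x)>\eta/L\). As
\(f-f_t\ge0\), Markov's inequality and self-adjointness give
\[
  \sum_t\mu\big(B_t\cap\{P_tf_t\le\eta'\}\big)
  \le\frac L\eta\sum_t\int(f-f_t)\,P_t\1_{B_t}\,d\mu
  =\frac L\eta\int\Pi\,d\nu.
\]
By \eqref{eq:Pi}, this is at most \(9L^{5/2}\eta^{-1-\Delta^2/50}\). Adding
\eqref{eq:pruned} completes the proof.
\end{proof}

\section{Proof of the separated-time bound}\label{sec:proof}

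\begin{proof}[Proof of Proposition~\ref{prop:separated}]
For \(e^3<\eta\le e^4\), Lemma~\ref{lem:crude} suffices. Assume that
\(\eta>e^4\) and that \(\cT\) is nonempty. Apply Lemma~\ref{lem:decouple} with
\(\Delta=1\), and note that \(\eta'\ge3\eta/4>e^3\). For integers \(k\ge0\),
put
\[
  \cT_k=\cT\cap[k,k+1),\qquad
  g_k=f\,\1_{\{k-1<\theta<k+2\}},\qquad w_k=\|g_k\|_1.
\]
Then \(w_k\le1\), \(\sum_kw_k\le3\), and \(f_t\le g_k\) for \(t\in\cT_k\).
Indices with \(w_k=0\) contribute nothing.

If \(w_k>0\), consider the level \(\zeta=\eta'/w_k\ge\eta'\). Since
\(\log\zeta\ge L/4\), the set \(\cT_k\) is
\(\frac12(\log\zeta)^{-1/2}\)-separated. Corollary~\ref{cor:unit}, applied to
\(g_k\) at level \(\zeta\), gives
\[
  \sum_{t\in\cT_k}\mu\{P_tf_t>\eta'\}
  \le\sum_{t\in\cT_k}\mu\{P_tg_k>\zeta\|g_k\|_1\}
  \le\frac{C\sqrt\kappa\,w_k}{\eta\sqrt L}.
\]
Summing over \(k\) and using Lemma~\ref{lem:decouple}, we obtain
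\[
  \sum_{t\in\cT}\mu(A_t)
  \le\frac{3C\sqrt\kappa}{\eta\sqrt L}+CL^{5/2}\eta^{-1-1/50}.
\]
This proves the proposition, because \(\kappa\ge1\) and \(L^3e^{-L/50}\) is
bounded.
\end{proof}

For the iterates of \(P_\tau\), the pieces of \(f\) can be made disjoint, and
no constant is lost.

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Clearly \(\Psi_\tau\le\Psi_\tau^\Sigma\). For the other direction, let
\(L>\max\{4,\tau^{-2}\}\), and let \(f\) be a density. Apply
Lemma~\ref{lem:decouple} with \(\cT=\{\tau,2\tau,\dots,N\tau\}\) and
\(\Delta=\min\{\tau,1\}\). Now \(f_t=f\1_{\{\theta=t\}}\), so the masses
\(w_t=\|f_t\|_1\) add up to \(1\). We have \(P_tf_t=P_\tau(P_{t-\tau}f_t)\)
and \(\|P_{t-\tau}f_t\|_1=w_t\). Thus, when \(w_t>0\),
\[
  \mu\{P_tf_t>\eta'\}
  \le\frac{w_t\,\Psi_\tau(\eta'/w_t)}{\eta'\sqrt{\log(\eta'/w_t)}}
  \le\frac{w_t}{\eta'\sqrt{\log\eta'}}\,\sup_{\zeta\ge\eta'}\Psi_\tau(\zeta).
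\]
Sum over \(t\), let \(N\to\infty\), and take the supremum over \(n\) and
\(f\). The result is
\[
  \Psi_\tau^\Sigma(\eta)
  \le\frac{\eta\sqrt L}{\eta'\sqrt{\log\eta'}}\,
  \sup_{\zeta\ge\eta'}\Psi_\tau(\zeta)+CL^3\eta^{-\Delta^2/50}.
\]
As \(\eta\to\infty\), the fraction tends to \(1\) and the last term tends to
\(0\).
\end{proof}

\section{Lower bounds}\label{sec:lower}

Our examples are product functions, as in \cite{Talagrand2016}. We use
parities in place of single coordinates, which lets different factors decay
at different rates.

\begin{lemma}[Gaussian models]\label{lem:model}
Let \(d_1,\dots,d_K\) be positive integers and \(b_1,\dots,b_K>0\). For
independent standard Gaussian variables \(Z_1,\dots,Z_K\), put
\[
  \lambda_k(t)=b_ke^{-d_kt},\qquad
  U_t=\exp\sum_{k=1}^K\Big(\lambda_k(t)Z_k-\frac{\lambda_k(t)^2}2\Big).
\]
There are densities \(f_N\) on cubes such that, for every finite
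\(\cT\subset[0,\infty)\) and every \(\eta>0\),
\[
  \liminf_{N\to\infty}\mu\Big\{\max_{t\in\cT}P_tf_N>\eta\Big\}
  \ge\Pp\Big\{\max_{t\in\cT}U_t>\eta\Big\}.
\]
\end{lemma}

\begin{proof}
Take disjoint blocks of coordinates indexed by \((k,j)\), with \(k\le K\) and
\(j\le N\), where block \((k,j)\) has size \(d_k\). Let \(\chi_{k,j}\) be the
product of the coordinates in that block. These are independent uniform signs
under \(\mu\). For \(N>\max_kb_k^2\), the function
\(f_N=\prod_{k,j}(1+b_k\chi_{k,j}/\sqrt N)\) is a density, and
\begin{align*}
  \log P_tf_N
  &=\sum_{k,j}\log\Big(1+\frac{\lambda_k(t)\chi_{k,j}}{\sqrt N}\Big)\\
  &=\sum_k\Big(\frac{\lambda_k(t)}{\sqrt N}\sum_j\chi_{k,j}
    -\frac{\lambda_k(t)^2}2\Big)+O(N^{-1/2})
\end{align*}
uniformly on the cube as \(N\to\infty\). By the central limit theorem,
\((P_tf_N)_{t\in\cT}\) converges in law to \((U_t)_{t\in\cT}\). The claim
follows from the portmanteau theorem for open sets.
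\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix \(s\ge\tau\), and take \(K=1\) and \(\lambda_1(t)=\sqrt{2L}\,e^{-(t-s)}\).
Then
\begin{equation}\label{eq:peak}
  \Pp\{U_t>\eta\}=\Pp\big\{Z_1>\sqrt{2L}\cosh(t-s)\big\}.
\end{equation}
For \(0\le t-s\le L^{-1/2}\), we have \(2L\cosh^2(t-s)\le2L+4\). The standard
bound \(\Pp\{Z_1>z\}\ge ce^{-z^2/2}/z\), \(z\ge1\), shows that
\eqref{eq:peak} is then at least \(c/(\eta\sqrt L)\). By
Lemma~\ref{lem:model} and Fatou's lemma,
\[
  \liminf_{N\to\infty}\int\mu\{P_tf_N>\eta\}\,dm(t)
  \ge\frac{c\,m([s,s+L^{-1/2}])}{\eta\sqrt L}.
\]
It remains to take the supremum over \(s\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
(i) Put \(R=1/(\delta\sqrt L)\in[1,L^{1/4}]\) and \(d=\lceil\sqrt L\rceil\).
We use Lemma~\ref{lem:model} with \(K=2\) and
\[
  \lambda_1(t)=\sqrt{2L}\,e^{-(t-\tau)},\qquad
  \lambda_2(t)=R\,e^{-d(t-\tau)}.
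\]
Consider the times \(t_j=\tau+j\delta\) for integers \(0\le j\le R\). They
satisfy \(t_j-\tau\le L^{-1/2}\), so \(d(t_j-\tau)\le2\). Since
\(d\delta\ge1/R\),
\[
  \lambda_2(t_j)-\lambda_2(t_j+\delta)\ge Re^{-2}(1-e^{-1/R})>\frac1{20}.
\]
Therefore the events
\[
  E_j=\Big\{0\le Z_2-\lambda_2(t_j)<\frac1{20},\quad
  L<\log U_{t_j}\le L+1\Big\}
\]
are disjoint.

Fix \(j\) and abbreviate \(\lambda_k=\lambda_k(t_j)\). Under the probability
measure \(U_{t_j}\,d\Pp\), the variables \(\xi_k=Z_k-\lambda_k\) are
independent standard Gaussians, and
\[
  \log U_{t_j}-L=\lambda_1\xi_1
  +\Big(\lambda_2\xi_2+\frac{\lambda_2^2}2+\frac{\lambda_1^2}2-L\Big).
\]
We have \(|\lambda_1^2/2-L|\le2\sqrt L\) and \(\lambda_2^2\le\sqrt L\). Hence
the bracket has absolute value at most \(3\sqrt L\) when \(0\le\xi_2<1/20\).
Also \(\sqrt{2L}/e\le\lambda_1\le\sqrt{2L}\). Given such a \(\xi_2\), the
event \(E_j\) therefore says that \(\xi_1\) lies in an interval of length at
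least \((2L)^{-1/2}\) contained in \([-C,C]\). So
\(\E[U_{t_j}\1_{E_j}]\ge c/\sqrt L\).

As \(U_{t_j}\le e\eta\) on \(E_j\), we get \(\Pp(E_j)\ge c/(\eta\sqrt L)\).
There are at least \(R\) values of \(j\), and thus
\[
  \Pp\Big\{\max_jU_{t_j}>\eta\Big\}\ge\frac{cR}{\eta\sqrt L}
  =\frac c{\eta\,\delta L}.
\]
Lemma~\ref{lem:model} transfers this bound to the cube.

(ii) Fix \(\eps>0\) and \(K\ge1\). For an integer \(q\ge2\), take
\[
  \lambda_k(t)=\eps\exp\big(-q^{2k}(t-\tau)\big),\qquad
  t_j=\tau+q^{-2j-1},\qquad 1\le j,k\le K.
\]
As \(q\to\infty\), we have \(\lambda_k(t_j)\to\eps\1_{\{k\le j\}}\). Hence
\((U_{t_j})_{j\le K}\) converges in law to \((W_{j\eps^2})_{j\le K}\), where
\(W_v=e^{B_v-v/2}\) and \(B\) is a standard Brownian motion. By
Lemma~\ref{lem:model} and the portmanteau theorem, the left side of (ii) is at
least \(\Pp\{\max_{j\le K}W_{j\eps^2}>\eta\}\). Let \(K\to\infty\), and then
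let \(\eps^2\to0\) along powers of \(1/2\). These probabilities increase to
\(\Pp\{\sup_{v\ge0}W_v>\eta\}\). This equals \(1/\eta\), because \(W\) is a
continuous nonnegative martingale that starts at \(1\) and tends to \(0\).
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Where the gain over the earlier estimates lies.}
Replace the decay rate \(1\) in \eqref{eq:peak} by a large integer \(d\). The
limiting tail becomes \(\Pp\{Z_1>\sqrt{2L}\cosh(d(t-s))\}\). This is a peak of
height comparable to \(1/(\eta\sqrt L)\) and width comparable to
\(1/(d\sqrt L)\). Any number of sufficiently narrow peaks of full height would
be compatible with both \eqref{eq:talagrand} and \eqref{eq:chen}.
Proposition~\ref{prop:separated} shows that, for fixed \(\tau\), one density
can produce only a bounded number of them at \(L^{-1/2}\)-separated times in
\([\tau,\infty)\).

\paragraph{What is left open.}
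The two sides of Theorem~\ref{thm:main} differ by a factor of order
\(\sqrt\kappa\), so for general \(m\) we do not determine the dependence on
\(\tau\) as \(\tau\to0\). Theorem~\ref{thm:fine} shows that the maximal bound
in Corollary~\ref{cor:maximal} has the right order for fixed \(\tau\) and
\(L^{-3/4}\le\delta\le L^{-1/2}\). We do not claim that it is sharp on finer
grids. In continuous time we prove only the lower bound \(1/\eta\), and the
method gives no matching dimension-free upper bound.

\appendix

\section{Inequalities quoted in the paper}\label{app:quoted}

\begin{lemma}[Hypercontractivity, Bonami {\cite{Bonami}}; see
{\cite[Chapter~9]{ODonnell}}]\label{lem:bonami}
For every \(t\ge0\) and every real function \(g\) on \(\cube\),
\[
  \|P_tg\|_2\le\|g\|_{1+e^{-2t}}.
\]
\end{lemma}

\begin{lemma}[Reverse hypercontractivity, Mossel, Oleszkiewicz and Sen
{\cite[Corollary~1.11]{MOS}}]\label{lem:MOS}
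Let \(\lambda=\bigotimes_{i=1}^n\lambda_i\) be a product of fully supported
probability measures on finite sets. For \(0<\gamma<1\), let
\(T=\bigotimes_i(\gamma I+(1-\gamma)\lambda_i)\). If \(q<r<1\) and
\(\gamma\le(1-r)/(1-q)\), then every \(h>0\) satisfies
\[
  \|Th\|_{L^q(\lambda)}\ge\|h\|_{L^r(\lambda)}.
\]
\end{lemma}

We use the case \(r=1-\sqrt\gamma\) and \(q=r/(r-1)\), in which
\((1-r)/(1-q)=\gamma\). Combined with the reverse H\"older inequality, the
lemma gives
\begin{equation}\label{eq:two-function}
  \int g\,Th\,d\lambda
  \ge\Big(\int g^r\,d\lambda\Big)^{1/r}\Big(\int h^r\,d\lambda\Big)^{1/r}
\end{equation}
for \(g,h>0\). By continuity, this holds for all \(g,h\ge0\).

\end{document}
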